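# ON THE UNIFORM ACCURACY OF NONPARAMETRIC COVARIANCE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Hall, Fisher and Hoffmann estimated the covariance function of a stationary process, sampled in an interval of length $\lambda$, by cutting off an estimated spectrum at its first zero. They gave the uniform rate $\lambda^{-1/2+1/(2\alpha)}$ when the covariance has compact support, the spectrum decays like $|\theta|^{-\alpha}$ with $\alpha>1$, and lagged products have integrable covariances. We show that under these hypotheses, which include no mixing condition, the best possible uniform rate is $\lambda^{-1/2+1/(4\alpha-2)}$. No estimator does better, even from a continuous record, and $\lambda\log\lambda$ uniformly distributed time points suffice. For denser uniform sampling and suitable bandwidths, we also analyse the first-zero estimator, with diagonal terms omitted. Its worst-case rate is exactly the published one. For Gaussian processes with spectrum asymptotic to $A|\theta|^{-\alpha}$, $\alpha>2$, it converges uniformly at rate $\lambda^{-1/2}$ and has a biased limit law at the origin.

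*Key words and phrases.* Convergence rate, covariance, fourth cumulant, minimax lower bound, positive semidefinite, spectrum, stationary process.

## 1. Introduction

A covariance estimate that is to be used for prediction or simulation must be positive semidefinite, and should be accurate at all lags at once. Hall, Fisher and Hoffmann (1994), cited below as HFH, constructed such an estimate from irregularly spaced observations in an interval of length $\lambda$. Their kernel estimator can attain the parametric rate $\lambda^{-1/2}$ at each fixed lag, but their uniform bound is slower by a power of $\lambda$. We show that part of this loss is inherent in the problem, and compute that part exactly. The remainder is due to the way in which positive semidefiniteness is enforced.

Uniform convergence of sample autocovariances in discrete time was studied by Hannan (1974). Rates were obtained by An, Chen and Hannan (1982) under martingale conditions, and by Xiao and Wu (2011) under physical dependence conditions. For Gaussian correlograms in continuous time, see Buldygin and Kozachenko (2000). Berger and Holzmann (2024) obtained the parametric uniform rate from independent, densely sampled curves. In these settings uniformity costs at most a logarithm. Hall and Patil (1994) extended the kernel method to random fields, and showed that a positive semidefinite correction can reduce integrated squared error. The minimax lower bounds of Romero and Speckbacher (2021) and Kartsioukas, Stoev and Hsing (2023) concern the spectrum and use Gaussian processes. We know of no earlier lower bound showing a polynomial cost of uniformity for a covariance function estimated from a continuous record.

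Let $X$ be strictly stationary, with mean $\mu$ and covariance $\rho$, and write $f^\dagger(\theta)=\int f(t)e^{i\theta t}\,dt$. As in HFH, we suppose that $\rho$ has bounded support, that $\rho^\dagger(\theta)$ is of exact order $(1+|\theta|)^{-\alpha}$ for some $\alpha>1$, and that $\sup_{u,v}\int|g(u,v,w)|\,dw<\infty$, where

$$g(u,v,w)=\operatorname{cov}\big[\{X(w+u)-\mu\}\{X(w)-\mu\},\ \{X(v)-\mu\}\{X(0)-\mu\}\big].$$

Time is scaled so that $\rho$ vanishes outside $(-1,1)$. Fix $T>1$ and $\beta\ge\frac12$. Given time points $t_1,\dots,t_n$, a kernel $K$ and a bandwidth $h$, let $K_h=h^{-1}K(\cdot/h)$, and let $\bar X$ and $\hat\sigma^2$ be the sample mean and variance. Put

$$\hat\rho(t)=\frac{\sum_{i\ne j}\{X(t_i)-\bar X\}\{X(t_j)-\bar X\}K_h(t-t_i+t_j)}{\sum_{i\ne j}K_h(t-t_i+t_j)},\qquad |t|\le T,$$

with $0/0=0$, and put $\hat\rho(t)=0$ for $|t|>T$. The *first-zero estimator* of HFH is

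$$\tilde\rho(t)=\frac1{2\pi}\int_{-\hat\theta}^{\hat\theta}\hat\rho^\dagger(\theta)\cos(\theta t)\,d\theta,\qquad \hat\theta=\min\big[\lambda^\beta,\ \inf\{\theta>0:\hat\rho^\dagger(\theta)\le0\}\big].\tag{1.1}$$

Our results involve the two rates

$$r_\lambda=\lambda^{-1/2+1/(4\alpha-2)},\qquad s_\lambda=\lambda^{-1/2+1/(2\alpha)}.$$

For $\alpha=2$ they are $\lambda^{-1/3}$ and $\lambda^{-1/4}$. The rate given by HFH is $s_\lambda$.

We prove that no estimator improves on $r_\lambda$ under the assumptions above, even if the whole path on $[0,\lambda]$ is observed and the process is held fixed as $\lambda$ grows. The rate $r_\lambda$ is attainable from $n\ge\lambda\log\lambda$ uniformly distributed time points. With more points and a suitable bandwidth, it is attained by a small change to (1.1):

$$\bar\rho(t)=\frac1{2\pi}\int\{\hat\rho^\dagger(\theta)-\hat c\}_+\cos(\theta t)\,d\theta,\tag{1.2}$$

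where $\hat c$ is the least nonnegative number for which $\bar\rho(0)\le\hat\sigma^2$. This correction does not involve $\alpha$. It is borrowed from density estimation, where it is due to Gajek (1986) and Glad, Hjort and Ushakov (2003).

Under the same sampling conditions the worst-case rate of $\tilde\rho$ is exactly $s_\lambda$, so that $\tilde\rho$ is not optimal. Nevertheless, for a densely sampled Gaussian process with $\rho^\dagger(\theta)\sim A|\theta|^{-\alpha}$ and $\alpha>2$, the cutoff $\hat\theta$ is of order $\lambda^{1/(2\alpha-2)}$, and $\tilde\rho$ converges uniformly at rate $\lambda^{-1/2}$. This corrects Remark 3.9 of HFH.

Section 2 introduces the processes behind the lower bounds. The theorems are stated and discussed in Section 3, and proved in Section 4.

## 2. Two examples

Let $\phi\ge0$ be smooth, even and supported in $[-\frac14,\frac14]$, with $\int\phi^2=1$. Then $\psi=\phi*\phi$ is supported in $[-\frac12,\frac12]$, with $0\le\psi\le\psi(0)=1$ and $\psi^\dagger\ge0$. Let $\rho_0(t)$ be proportional to $\psi(t)\int(1+\theta^2)^{-\alpha/2}\cos(\theta t)\,d\theta$, with $\rho_0(0)=1$. Its spectrum is a multiple of the convolution of $\psi^\dagger$ with $(1+\theta^2)^{-\alpha/2}$. It is therefore positive, and $|\theta|^\alpha\rho_0^\dagger(\theta)$ has a positive limit by dominated convergence.

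Both examples will be shown to have covariances vanishing outside $(-1,1)$, and to satisfy

$$\tfrac12\rho_0^\dagger\le\rho^\dagger\le\tfrac32\rho_0^\dagger,\qquad EX(0)^4\le10,\qquad \sup_{u,v}\int|g(u,v,w)|\,dw\le10.\tag{2.1}$$

Choose $B_0=B_0(\alpha)$ so that the first of these conditions implies $B_0^{-1}\le(1+|\theta|)^\alpha\rho^\dagger(\theta)\le B_0$.

### 2.1. A wandering echo

Given $\lambda\ge2$ and $0<a\le1$, put

$$M=\lceil\lambda^{1/(2\alpha-1)}\rceil,\qquad \Delta=(4M)^{-1},\qquad \varepsilon=ac_1M^{1-\alpha},\qquad L=20\lambda,$$

where $c_1\le\frac19$ is a small positive constant depending only on $\alpha$. Let $\tau_j=\frac14+j\Delta$ for $1\le j\le M$.

A delay $\tau(z)$, $z\in\mathbb R$, is *frozen* if it is identically equal to one of the $\tau_j$. It is *wandering* if it is drawn afresh, uniformly from the $\tau_j$, at each point of a stationary renewal process whose spacings are uniform on $[L,2L]$. In either case, with $\phi_\Delta=\Delta^{-1/2}\phi(\cdot/\Delta)$, define

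$$D(x,y)=\varepsilon\int\big[\phi_\Delta(x-z)\phi_\Delta\{y-z-\tau(z)\}+\phi_\Delta(y-z)\phi_\Delta\{x-z-\tau(z)\}\big]\,dz.$$

Now take any sequence $\lambda_m\ge2$, $m\ge1$, and construct $D_m$ with $\lambda=\lambda_m$, $a=2^{-m}$ and independent delays. Conditionally on the delays, let $X$ be centred Gaussian with covariance

$$\Gamma(x,y)=\rho_0(x-y)+\sum_mD_m(x,y).\tag{2.2}$$

A frozen delay puts a spike of height $\varepsilon$ in the covariance function. A wandering delay spreads that spike over $M$ lags, although in a record of length $\lambda$ it usually looks frozen. The condition on $g$ examines only two lags at a time, so the wandering contributes just $O(\lambda\varepsilon^2/M)$ to $\int|g|\,dw$. Keeping this bounded leads to the rate $r_\lambda$.

### 2.2. An intermittent tone

Let $\chi$ be smooth and supported in $[0,1]$, with $0\le\chi\le1$ and $\chi=1$ on $[\frac14,\frac34]$. For this example put

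$$\varepsilon=\tfrac16a\lambda^{-1/2},\qquad M=(10B_0/\varepsilon)^{1/\alpha},\qquad L=8\lambda,$$

$$S(x)=(2\varepsilon)^{1/2}\sum_i\chi\{(x-z_i)/L\}\cos\{\Omega_i(x-z_i)+\Phi_i\}.$$

Here the $z_i$ form a Poisson process of rate $1/L$, the $\Phi_i$ are uniform on $(0,2\pi)$, the $\Omega_i/M$ have density $\psi^\dagger/(2\pi)$, and all are independent. Construct independent processes $S_m$ with $\lambda=\lambda_m$ large and $a=2^{-m}$. Set

$$X=Y+\sum_mS_m,\tag{2.3}$$

where $Y$ is an independent centred Gaussian process with covariance $\rho_0$.

A faint tone that lasts throughout the record has little effect on $\hat\rho$. However, truncation at $T$ gives it a negative side lobe in the spectrum, and this stops the first-zero rule too early.

## 3. Asymptotic theory

Fix $\alpha>1$, $B\ge B_0(\alpha)$ and $G\ge10$. Let $\mathcal R$ be the set of continuous even functions $\rho$ that vanish outside $(-1,1)$ and satisfy

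$$B^{-1}\le(1+|\theta|)^\alpha\rho^\dagger(\theta)\le B\quad\text{for all }\theta.$$

Let $\mathcal P$ be the class of measurable, strictly stationary processes with

$$\rho\in\mathcal R,\qquad E\{X(0)-\mu\}^4\le G,\qquad \sup_{u,v}\int|g(u,v,w)|\,dw\le G.$$

Let $\mathcal P_0$ consist of those members of $\mathcal P$ that have zero mean, continuous paths and all moments finite. These satisfy the moment, support and spectral conditions of Theorem 3.2 of HFH. When $\alpha>3$, their covariances also have the two continuous derivatives that HFH require in their pointwise theory.

Limits are taken as $\lambda\to\infty$, with $n$ and $h$ depending on $\lambda$. The letters $c$ and $C$ denote positive constants that do not depend on $\lambda$ or on the member of $\mathcal P$.

**THEOREM 3.1.** *For each $\lambda$, let $\check\rho_\lambda$ be any estimator, possibly randomized, based on $\{X(x):0\le x\le\lambda\}$.*

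*(a) There is $c=c(\alpha)>0$ such that, for all $\lambda\ge2$,*

$$\sup_{\mathcal P_0}P\big(\|\check\rho_\lambda-\rho\|_\infty\ge cr_\lambda\big)\ge\tfrac25.$$

*(b) If $\delta_\lambda\to0$, there is a single process in $\mathcal P_0$ for which*

$$\limsup_{\lambda\to\infty}P\big(\|\check\rho_\lambda-\rho\|_\infty\ge\delta_\lambda r_\lambda\big)\ge\tfrac25.$$

In the remaining theorems, $t_1,\dots,t_n$ are independent, uniform on $[0,\lambda]$ and independent of $X$. The kernel in $\hat\rho$ is a continuously differentiable symmetric probability density, supported in $[-1,1]$, with $K(0)>0$. This covers the design and the kernel used in the simulations of HFH. The bandwidth conditions are

$$\lambda h\to\infty,\qquad \frac{n^2h}{\lambda^2}\to\infty,\qquad h=O(\lambda^{-\gamma})\ \text{ for some }\gamma>\max\Big(\frac14,\frac1{2\alpha-1}\Big).\tag{3.1}$$

**THEOREM 3.2.** *(a) Under (3.1), $\|\bar\rho-\rho\|_2=O_p(\lambda^{-1/2})$ and $\|\bar\rho-\rho\|_\infty=O_p(r_\lambda)$, uniformly over $\mathcal P$.*

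*(b) Suppose only that $n\ge\lambda\log\lambda$. There is an estimator $\check\rho$ with values in $\mathcal R$, depending on $\alpha$ and $B$, such that $\|\check\rho-\rho\|_\infty=O_p(r_\lambda)$ uniformly over $\mathcal P$.*

**REMARK 3.1.** Theorems 3.1 and 3.2 identify $r_\lambda$ as the minimax rate for all $n\ge\lambda\log\lambda$. The lower bound applies to unconstrained estimators and the upper bounds to positive semidefinite ones, so the constraint does not affect the rate. By Theorem 3.1(b), no bound $O_p(r'_\lambda)$ with $r'_\lambda=o(r_\lambda)$ can hold for every fixed process in $\mathcal P_0$.

**REMARK 3.2.** The lower bound is unchanged if the fourth cumulant is also required to be absolutely integrable over $\mathbb R^3$; see Step (ii) of its proof. We make no such claim under strong mixing conditions.

**REMARK 3.3.** For $2\le p<\infty$, the covariances compared in the proof of Theorem 3.1 are at $L^p$ distance at least $c\varepsilon M^{-1/p}$. Both parts of that theorem therefore hold in $L^p$, with $r_\lambda$ replaced by

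$$\lambda^{-1/2+(1-2/p)/(4\alpha-2)}.$$

Under (3.1), $\bar\rho$ attains these rates simultaneously, because $\|f\|_p\le\|f\|_2^{2/p}\|f\|_\infty^{1-2/p}$. Thus the parametric rate is attainable in $L^2$, but in no $L^p$ with $p>2$.

It follows that the bound $\sup_{t\le T}E|\hat\rho(t)-\rho(t)|^p=O(\lambda^{-p/2})$, used at (4.22) of HFH, needs further assumptions when $p>2$. Part (a) of the next theorem recovers their rate without that bound, and part (b) shows that the rate is exact.

**THEOREM 3.3.** *Assume (3.1).*

*(a) Uniformly over $\mathcal P$, $\|\tilde\rho-\rho\|_\infty=O_p(s_\lambda)$.*

*(b) There is $c>0$ such that $\sup_{\mathcal P_0}P(\|\tilde\rho-\rho\|_\infty\ge cs_\lambda)\ge c$ for all large $\lambda$. If $\delta_\lambda\to0$, there is a single process in $\mathcal P_0$ with $\limsup P(\|\tilde\rho-\rho\|_\infty\ge\delta_\lambda s_\lambda)\ge c$.*

We turn to Gaussian processes. Let $Z$ be the centred Gaussian process with

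$$\operatorname{cov}\{Z(u),Z(v)\}=\int\{\rho(w)\rho(w+u-v)+\rho(w+u)\rho(w-v)\}\,dw.$$

In particular, $\operatorname{var}Z(0)=2\int\rho^2$ and $\operatorname{var}Z(T)=\int\rho^2$.

**THEOREM 3.4.** *Let $X$ be stationary and Gaussian, with $\rho\in\mathcal R$, $\alpha>2$ and $\theta^\alpha\rho^\dagger(\theta)\to A$ as $\theta\to\infty$. Assume that (3.1) holds with some $\gamma$ that also exceeds $1/(2\alpha-2)$, and that*

$$\lambda^{-\alpha/(\alpha-1)}\min(n,\ n^2h/\lambda)\to\infty.$$

*Then $\|\tilde\rho-\rho\|_\infty=O_p(\lambda^{-1/2})$. Moreover, for fixed $0<t<T$, jointly in distribution,*

$$\lambda^{-1/(2\alpha-2)}\hat\theta\to\Big\{\frac A{2|Z(T)|}\Big\}^{1/(\alpha-1)},\qquad \lambda^{1/2}\{\tilde\rho(t)-\rho(t)\}\to Z(t),$$

$$\lambda^{1/2}\{\tilde\rho(0)-\rho(0)\}\to Z(0)-\frac{2|Z(T)|}{\pi(\alpha-1)}.$$

**REMARK 3.4.** Remark 3.9 of HFH asserts that $\hat\theta/\lambda^{1/(2\alpha)}$ has a proper limit under suitable mixing conditions. The processes in Theorem 3.4 are 1-dependent, and the choice $n\sim\lambda^2$, $h=\lambda^{-1/2}$ meets both their bandwidth conditions and ours. Yet $\hat\theta/\lambda^{1/(2\alpha)}\to\infty$ in probability. The reason is that the error in $\hat\rho^\dagger(\theta)$ decreases with $\theta$. Its leading part is a ripple of size $\lambda^{-1/2}\theta^{-1}$, caused by the jump of $\hat\rho$ at $T$. The ripple first overtakes the spectrum where the remaining spectral mass is of order $\lambda^{-1/2}$.

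**REMARK 3.5.** In Theorem 3.4 the discarded mass biases the variance estimate downwards. The second moment of the limit at the origin exceeds $EZ(0)^2$ by the factor $1+2\pi^{-2}(\alpha-1)^{-2}$, whatever the value of $T>1$.

## 4. Proofs

### 4.1. Proof of Theorem 3.1

We use the process defined by (2.2).

*Step (i): Positive semidefiniteness.* Consider one kernel $D$. For real $b_i$ and $x_i$, put $F(z)=\sum_ib_i\phi_\Delta(x_i-z)$. The map $z\mapsto z+\tau(z)$ is a piecewise translation. It is at most two-to-one, since $0<\tau\le\frac12$ and renewals are more than one unit apart. Hence

$$\Big|\sum_{i,k}b_ib_kD(x_i,x_k)\Big|=2\varepsilon\Big|\int F(z)F\{z+\tau(z)\}\,dz\Big|\le3\varepsilon\int F^2=\frac{3\varepsilon\Delta}{2\pi}\int\psi^\dagger(\Delta\theta)\Big|\sum_kb_ke^{i\theta x_k}\Big|^2d\theta.$$

Now $\varepsilon\Delta=ac_14^{\alpha-1}\Delta^\alpha$, and

$$\Delta^\alpha\psi^\dagger(\Delta\theta)\le C(\Delta^{-1}+|\theta|)^{-\alpha}\le C\rho_0^\dagger(\theta).$$

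For small $c_1$, the quadratic form of $D$ is therefore bounded in modulus by $a/2$ times that of $\rho_0$. Summing over $m$, the quadratic form of $\Gamma$ lies between those of $\frac12\rho_0$ and $\frac32\rho_0$, for every realization of the delays.

Thus $X$ is well defined, $|\Gamma|\le\frac32$, and all moments are finite. The conditional variance of an increment over lag $t$ is at most $3\{1-\rho_0(t)\}$. Since $\rho_0$ is Hölder continuous, the paths may be taken continuous. The delays are stationary and the construction commutes with shifts, so $X$ is strictly stationary. Also $\Gamma(x,y)=0$ for $|x-y|\ge1$. Taking expectations gives the required support of $\rho$ and the first condition in (2.1).

*Step (ii): Second and fourth moments.* Put $\psi_j(u)=\psi\{(u-\tau_j)/\Delta\}+\psi\{(u+\tau_j)/\Delta\}$. At each $u$ at most one of these functions is nonzero, so $\sum_j\psi_j\le1$. Also $\psi_j(\tau_j)=1$. By the definition of $D$,

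$$D(w+u,w)=\varepsilon\sum_j\int1\{\tau(w+z)=\tau_j\}\,k_{j,u}(z)\,dz,$$

where $k_{j,u}\ge0$ is nonrandom and $\int k_{j,u}=\psi_j(u)$. So the contribution of $D$ to $\rho$ is

$$\varepsilon\psi_j\ \text{ if the delay is frozen at }\tau_j,\qquad \varepsilon M^{-1}\sum_k\psi_k\ \text{ if it wanders}.\tag{4.1}$$

For a wandering delay, the covariance of $1\{\tau(z)=\tau_j\}$ and $1\{\tau(z')=\tau_k\}$ is at most $M^{-1}$ in modulus, and vanishes when $|z-z'|>2L$. Therefore, for either kind of delay,

$$\int\big|\operatorname{cov}\{D(w+u,w),D(v,0)\}\big|\,dw\le\frac{4L\varepsilon^2}M=80a^2c_1^2\lambda M^{1-2\alpha}\le a^2.\tag{4.2}$$

The Gaussian fourth moment formula, applied conditionally, gives

$$g(u,v,w)=\sum_m\operatorname{cov}\{D_m(w+u,w),D_m(v,0)\}+E\{\Gamma(w+u,v)\Gamma(w,0)+\Gamma(w+u,0)\Gamma(w,v)\}.$$

The two products are bounded by $\frac94$, and vanish unless $|w|<1$ and $|w-v|<1$, respectively. Hence $\int|g|\,dw\le\sum_m4^{-m}+9<10$. Also $EX(0)^4\le\frac{27}4$. This proves (2.1), so $X\in\mathcal P_0$.

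The fourth cumulant of $X$ is the sum, over the three pairings of its arguments, of terms like the first one in $g$. That term vanishes unless $|u|,|v|<1$. So (4.2) also gives the integrability claimed in Remark 3.2.

*Step (iii): Frozen against wandering.* We compare one hypothesis with a mixture of others, as in Le Cam (1973). Index the processes by $\omega=(\omega_m)$, where $\omega_m=0$ if the $m$th delay wanders and $\omega_m=j$ if it is frozen at its $j$th value. Let $\Pi$ be the product measure under which $\omega_m=0$ with probability $\frac12$, the other $M_m$ values being equally likely.

Fix $m$ and all coordinates other than $\omega_m$. Let $P_j$ be the law of the record on $[0,\lambda_m]$, and $\rho_{(j)}$ the covariance, when $\omega_m=j$. The conditional law of the record depends on the $m$th delay only through its values on $[-1,\lambda_m+1]$. A wandering delay has a renewal there with probability at most $(\lambda_m+2)/(20\lambda_m)\le\frac1{10}$. Otherwise it is constant there, with a uniformly distributed value. Consequently

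$$P_0\ge\tfrac9{10}\bar P,\qquad\text{where }\bar P=M_m^{-1}\sum_{j\ge1}P_j.$$

By (4.1), $\|\rho_{(j)}-\rho_{(0)}\|_\infty\ge\varepsilon_m(1-M_m^{-1})\ge\varepsilon_m/2$ for $j\ge1$. Let $\mathcal E$ be the event that $\|\check\rho_{\lambda_m}-\rho_{(0)}\|_\infty<\varepsilon_m/4$. On $\mathcal E$, the estimator is at least $\varepsilon_m/4$ from every $\rho_{(j)}$ with $j\ge1$. Since $P_0(\mathcal E^c)+\bar P(\mathcal E)\ge\frac9{10}$, averaging over the remaining coordinates gives

$$\int P_\omega\big(\|\check\rho_{\lambda_m}-\rho_\omega\|_\infty\ge\varepsilon_m/4\big)\,\Pi(d\omega)\ge\tfrac9{20}.\tag{4.3}$$

*Step (iv): Conclusion.* We have $\varepsilon_m/4\ge c2^{-m}r_{\lambda_m}$. Part (a) follows on taking $m=1$ and $\lambda_1=\lambda$.

For (b) we use the standard passage to an individual lower rate [Györfi, Kohler, Krzyżak and Walk (2002), Chapter 3]. Choose $\lambda_m\to\infty$ with $\delta_{\lambda_m}\le c2^{-m}$. By Fatou's lemma, the upper limit in $m$ of the integrand in (4.3) has integral at least $\frac9{20}$. It therefore exceeds $\frac25$ for some $\omega$. $\square$

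### 4.2. Reduction to the correlogram

The estimators considered below are unchanged by adding a constant to $X$, so we take $\mu=0$. Stochastic orders in Sections 4.2–4.4 are uniform over $\mathcal P$. Define

$$R(u)=\lambda^{-1}\int_0^\lambda X(x)X(x+u)\,dx,\qquad \eta^2=\lambda^{-2}+n^{-1}+\lambda(n^2h)^{-1}.$$

Under (3.1), $\eta=o(\lambda^{-1/2})$. For every $u$,

$$E\{R(u)-\rho(u)\}^2\le\lambda^{-1}\int|g(u,u,w)|\,dw\le G/\lambda.\tag{4.4}$$

**LEMMA 4.1.** *Under (3.1), $|\hat\rho(t)-K_h*R(t)|\le We(t)$ for $0\le t\le T$, where $W=O_p(1)$ does not depend on $t$, and $\sup_tEe(t)^2\le C\eta^2$.*

PROOF. Let $F_0=1$, $F_1(y,x)=X(y)+X(x)$ and $F_2(y,x)=X(y)X(x)$. Put

$$U_k(t)=\frac\lambda{n(n-1)}\sum_{i\ne j}K_h(t-t_i+t_j)F_k(t_i,t_j),$$

$$V_k(t)=E\{U_k(t)\mid X\}=\lambda^{-1}\int_0^\lambda\!\!\int_0^\lambda K_h(t-y+x)F_k(y,x)\,dx\,dy.$$

Given $X$, $U_k$ is a $U$-statistic with kernel $H(y,x)=\lambda K_h(t-y+x)F_k(y,x)$. Let $Q=1+\lambda^{-1}\int_0^\lambda X^4$. By the Cauchy–Schwarz inequality, the means of $H$ given either argument have mean square at most $CQ$. The mean square of $H$ itself is at most $CQ\lambda/h$. Hence

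$$\operatorname{var}\{U_k(t)\mid X\}\le CQ\{n^{-1}+\lambda(n^2h)^{-1}\}.\tag{4.5}$$

For each relevant lag, the ends of $[0,\lambda]$ remove an interval of $x$ of length at most $T+1$. Also $V_1$ is the integral of $X$ over $[0,\lambda]$ against a nonrandom weight bounded by $C/\lambda$. Therefore

$$V_0=1+O(\lambda^{-1}),\qquad EV_1^2\le C\lambda^{-1},\qquad E(V_2-K_h*R)^2\le C\lambda^{-2}.\tag{4.6}$$

Both (4.5) and (4.6) hold for any $h\le1$ and any bounded, possibly signed, kernel on $[-1,1]$ with integral 1.

Next, $K\ge c$ on $[-2c,2c]$ for some $c$. So for $|t-t'|\le ch$, $U_0(t)$ is at least $2c^2$ times the version of $U_0(t')$ formed with the uniform kernel on $[-c,c]$. Apply Chebyshev's inequality to that version at $O(h^{-1})$ points $t'$. This gives $\inf_{t\le T}U_0(t)\ge c^2$, except with probability $O(\eta^2/h)=o(1)$.

Finally, when $U_0>0$,

$$\hat\rho-K_h*R=\frac{(U_2-K_h*R)-(U_0-1)\,K_h*R-\bar XU_1}{U_0}+\bar X^2.$$

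Take $W=(1+\lambda\bar X^2)\max(1,\sup_tU_0^{-1})$ and

$$e=|U_2-K_h*R|+|U_0-1|\,|K_h*R|+\lambda^{-1/2}|U_1|+\lambda^{-1}.$$

The lemma follows from (4.4)–(4.6), since $E\bar X^2\le C/\lambda$, $EQ\le1+G$ and $U_0$ is independent of $X$. $\square$

We have $|K^\dagger(\theta)-1|\le C\min(1,\theta^2)$, and $1/\gamma<\min(4,2\alpha-1)$. Hence

$$\|K_h*\rho-\rho\|_2^2\le C\int|h\theta|^{1/\gamma}(1+|\theta|)^{-2\alpha}\,d\theta=O(\lambda^{-1}).$$

For large $\lambda$, both $\hat\rho$ and $K_h*\rho$ are even and vanish outside $[-T,T]$. Lemma 4.1 and (4.4) now give

$$\|\hat\rho-\rho\|_2=O_p(\lambda^{-1/2}).\tag{4.7}$$

The lemma also gives, uniformly in $\theta$,

$$\hat\rho^\dagger(\theta)=2\int_0^TK_h*R(t)\cos(\theta t)\,dt+O_p(\eta).\tag{4.8}$$

### 4.3. Proof of Theorem 3.2

*Step (i): Nonnegative spectra.* Let $f\ge0$ be even and integrable, with inverse transform $\rho_f$. For every $M>0$, Scheffé's identity and the Cauchy–Schwarz inequality give

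$$\begin{aligned}2\pi\|\rho_f-\rho\|_\infty&\le\int|f-\rho^\dagger|=\int(f-\rho^\dagger)+2\int(\rho^\dagger-f)_+\\&\le\int(f-\rho^\dagger)+C\Big\{M\int_{-M}^M(f-\rho^\dagger)^2\Big\}^{1/2}+CM^{1-\alpha}.\end{aligned}\tag{4.9}$$

*Step (ii): Part (a).* Let $f=(\hat\rho^\dagger-\hat c)_+$, and let $\mathcal C$ be the convex set of nonnegative functions in $L^2$ with integral at most $2\pi\hat\sigma^2$. We have $\hat\rho^\dagger-f\le\hat c$, with equality where $f>0$. Moreover $\int f=2\pi\hat\sigma^2$ if $\hat c>0$. Thus for every $f_1\in\mathcal C$,

$$\int(\hat\rho^\dagger-f)(f_1-f)\le\hat c\int(f_1-f)\le0,$$

so $f$ is the point of $\mathcal C$ nearest to $\hat\rho^\dagger$.

By conditioning on $X$ and using (4.4), $\hat\sigma^2=\rho(0)+O_p(\lambda^{-1/2})$. So $\mathcal C$ contains a function within $O_p(\lambda^{-1/2})$ of $\rho^\dagger$ in $L^2$, namely $\min\{1,\hat\sigma^2/\rho(0)\}\rho^\dagger$. With (4.7), this gives $\|f-\rho^\dagger\|_2=O_p(\lambda^{-1/2})$. Also $\int(f-\rho^\dagger)\le2\pi\{\hat\sigma^2-\rho(0)\}$. Now apply (4.9) with $M=\lambda^{1/(2\alpha-1)}$.

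*Step (iii): Part (b), estimation on a grid.* Let $M=\lceil\lambda^{1/(2\alpha-1)}\rceil$ and $h=1/M$. For this part, take a bounded even kernel on $[-1,1]$ of sufficiently high order that $|K^\dagger(\theta)-1|\le C\min(1,|\theta|^\alpha)$. Then $\|K_h*\rho-\rho\|_\infty\le Ch^{\alpha-1}\le Cr_\lambda$.

We use the median device of Nemirovsky and Yudin (1983). Put $J=\lceil\log\lambda\rceil$, and form $2J+2$ disjoint groups of $\lfloor n/(2J+2)\rfloor\ge c\lambda$ observations. Compute $\bar X$ from the first group. From each of the others compute $U_2-\bar XU_1+\bar X^2U_0$ at the points $t=0,h,\dots,1$. Let $\rho^*(t)$ be the median of these $2J+1$ values.

Given $X$ and $\bar X$, the values are independent, with common mean $V=V_2-\bar XV_1+\bar X^2V_0$. By (4.5), their variance is at most $v^2=CQ(1+\bar X^4)M/\lambda$. Each misses $V(t)$ by more than $4v$ with conditional probability at most $\frac1{16}$. The median therefore does so with probability at most $2^{2J+1}16^{-J-1}\le4^{-J}$. Since $(M+1)4^{-J}\to0$ and $M/\lambda\le2r_\lambda^2$,

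$$\max_t|\rho^*(t)-V(t)|=O_p(r_\lambda).$$

By (4.4) and (4.6), the sum of $\{V(t)-K_h*\rho(t)\}^2$ over the grid is $O_p(M/\lambda)$. Hence $\max_t|\rho^*(t)-\rho(t)|=O_p(r_\lambda)$.

*Step (iv): Part (b), interpolation.* Fix a sequence that is dense in $\mathcal R$ for the uniform norm. Let $\check\rho$ be its first member whose maximal distance from $\rho^*$ on the grid is within $\lambda^{-1}$ of the infimum over $\mathcal R$. Then $d=\check\rho-\rho$ satisfies $\max_{j\in\mathbb Z}|d(jh)|=O_p(r_\lambda)$ and $|d^\dagger(\theta)|\le B(1+|\theta|)^{-\alpha}$.

Let $\zeta$ be a Schwartz function with $\zeta^\dagger=1$ on $[-1,1]$ and $\zeta^\dagger=0$ outside $[-2,2]$. The sum $\sum_je^{i\theta jh}\zeta(t/h-j)$ is uniformly bounded. By Poisson summation, it equals $e^{i\theta t}$ when $|\theta|\le M$. Fourier inversion gives

$$\Big|d(t)-\sum_jd(jh)\zeta(t/h-j)\Big|\le C\int_{|\theta|>M}|d^\dagger|\le Cr_\lambda.$$

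Therefore $\|d\|_\infty=O_p(r_\lambda)$. $\square$

### 4.4. Proof of Theorem 3.3

*Step (i): Upper bound.* If $\hat\theta<\lambda^\beta$, then $\hat\rho^\dagger(\hat\theta)\le0$. In that case, by (4.7),

$$B^{-1}(1+\hat\theta)^{-\alpha}\le\|\hat\rho-\rho\|_1=O_p(\lambda^{-1/2}).$$

Thus $M=\min(\hat\theta,\lambda^{1/(2\alpha)})$ satisfies $M^{1-\alpha}=O_p(s_\lambda)$.

Apply (4.9) with this $M$ and $f=\hat\rho^\dagger1_{[-\hat\theta,\hat\theta]}$. The last two terms there are $O_p(s_\lambda)$. For the first term, $(K_h*\rho)^\dagger\le\rho^\dagger$ gives

$$\int(f-\rho^\dagger)\le\int_{-\hat\theta}^{\hat\theta}(\hat\rho-K_h*\rho)^\dagger\le4\int_0^T|\hat\rho(t)-K_h*\rho(t)|\min(\lambda^\beta,t^{-1})\,dt.$$

The right-hand side is $O_p(\lambda^{-1/2}\log\lambda)$, by Lemma 4.1 and (4.4). This proves (a).

*Step (ii): The process (2.3) belongs to $\mathcal P_0$.* From here on, $\varepsilon$, $M$ and $L$ are as in Section 2.2. By Campbell's formula, $S$ has mean zero and covariance

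$$\varepsilon\psi(Mt)\int\chi(y)\chi(y+t/L)\,dy.$$

This has the form $\varepsilon q(Mt)$, where $q$ is supported in $[-\frac12,\frac12]$ and each derivative of $q$ is bounded independently of $\lambda$ and $a$. So the spectrum of $S$ is nonnegative and at most

$$C\varepsilon M^{-1}(1+|\theta|/M)^{-\alpha}\le C\varepsilon M^{\alpha-1}(1+|\theta|)^{-\alpha}\le CM^{-1}\rho_0^\dagger(\theta).$$

We require each $\lambda_m$ to be so large that this bound is at most $2^{-m-1}\rho_0^\dagger$.

By Campbell's formula again, the fourth cumulant of $S$ at $(w+u,w,v,0)$ is bounded in modulus by

$$4\varepsilon^2L^{-1}\int\chi\{(w-z)/L\}\chi(-z/L)\,dz.$$

Both this quantity and its integral over $w$ are at most $4\varepsilon^2L\le a^2$.

On any unit interval, $|S_m|$ is bounded by $(2\varepsilon_m)^{1/2}$ times a Poisson variable of mean at most 2. So (2.3) converges locally uniformly almost surely, and in every moment. Cumulants of independent processes add, and $g$ equals the fourth cumulant plus $\rho(w)\rho(w+u-v)+\rho(w+u)\rho(w-v)$. Since $|\rho|\le\frac32$, (2.1) follows. It also holds for $X^\circ=X-S_m$, for each $m$.

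*Step (iii): An early zero.* Fix $m$ and let $\lambda=\lambda_m\to\infty$. All bounds in this step are uniform in the other $\lambda_k$.

Let $\mathcal E$ be the event that exactly one of the intervals $[z_i,z_i+L]$ belonging to $S_m$ meets $I=[-\lambda/2,3\lambda/2]$, that its middle half covers $I$, and that the corresponding frequency $\Omega$ lies in $[M,2M]$. Then

$$P(\mathcal E)=p_0=\tfrac14e^{-5/4}(2\pi)^{-1}\int_1^2\psi^\dagger>0.$$

Given $\mathcal E$, the frequency $\Omega$ is independent of $X^\circ$ and has density at most $C/M$.

On $\mathcal E$, $S_m$ is a sinusoid throughout $I$. Let $R^\circ$ and $\rho^\circ$ be the correlogram and covariance of $X^\circ$. For $|u|\le T+1$,

$$R(u)=\varepsilon\cos(\Omega u)+\rho^\circ(u)+\{R^\circ(u)-\rho^\circ(u)\}+\xi(u).$$

Here $\xi$ consists of the two cross products of $S_m$ and $X^\circ$, and a term of size $O(\varepsilon/\lambda)$. Since $\int|\rho^\circ|\le3$, we have $E\{\xi(u)^2\mid\mathcal E\}\le C\varepsilon/\lambda=o(\varepsilon^2)$.

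Substitute this decomposition into (4.8) at $\theta^*=\Omega+3\pi/(2T)$. Since $hM\to0$, the first term contributes

$$\varepsilon K^\dagger(h\Omega)\Big\{-\frac{2T}{3\pi}+O(M^{-1})\Big\}\le-\frac\varepsilon5$$

for large $\lambda$. The second contributes at most $B_0M^{-\alpha}=\varepsilon/10$.

For the third term, average over $\Omega$ and use Plancherel's theorem and (4.4). Its contribution has conditional mean square at most $C/(M\lambda)=o(\varepsilon^2)$. The contribution of $\xi$ and the remainder in (4.8) are also $o_p(\varepsilon)$.

Thus $P\{\hat\rho^\dagger(\theta^*)<0\mid\mathcal E\}\to1$. It follows that $P(\hat\theta\le3M)\ge p_0/2$ once $\lambda_m$ exceeds a threshold that does not depend on the other $\lambda_k$.

*Step (iv): The cost of an early zero.* Let $\zeta$ be a nonzero Schwartz function whose transform is even, nonnegative and supported in $3\le|\theta|\le4$. If $\hat\theta\le3M$, then

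$$\|\zeta\|_1\|\tilde\rho-\rho\|_\infty\ge\int\{\rho(t)-\tilde\rho(t)\}M\zeta(Mt)\,dt=\frac1{2\pi}\int\rho^\dagger(\theta)\zeta^\dagger(\theta/M)\,d\theta\ge cM^{1-\alpha}.$$

Hence, if all the $\lambda_m$ are large enough, then for each $m$, at $\lambda=\lambda_m$,

$$P\big(\|\tilde\rho-\rho\|_\infty\ge c2^{-m}s_\lambda\big)\ge p_0/2,$$

with $c$ independent of $m$. Taking $m=1$ gives the first assertion of (b). Choosing $\lambda_m\to\infty$ with $\delta_{\lambda_m}\le c2^{-m}$ gives the second. $\square$

### 4.5. Proof of Theorem 3.4

The process belongs to $\mathcal P$ for some $G$. Put $\Theta=\lambda^{1/(2\alpha-2)}$, so that $\Theta^{1-\alpha}=\lambda^{-1/2}$. The hypotheses give

$$\eta=o(\Theta^{-\alpha}),\qquad h\Theta\to0,\qquad \Theta=o(\lambda^\beta).$$

Choose $b$ with $\max\{1,1/(2\gamma)\}<b<\min(2,\alpha-1)$, and define $Z_\lambda=\lambda^{1/2}K_h*(R-\rho)$.

*Step (i): $Z_\lambda\to Z$ weakly in $C^1[0,T]$.* Let $\nu$ be a finite signed measure with compact support, and put $V(x)=\int X(x+u)\,\nu(du)$. Write $\rho_V$ for the covariance of $V$ and $\rho_{XV}$ for the cross-covariance. Since $X$ is Gaussian,

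$$\lambda E\Big\{\int(R-\rho)\,d\nu\Big\}^2=\int(1-|w|/\lambda)_+\{\rho(w)\rho_V(w)+\rho_{XV}(w)\rho_{XV}(-w)\}\,dw.$$

The transform of $(1-|w|/\lambda)_+\rho(w)$ is the convolution of $\rho^\dagger$ with the Fejér density, whose value at $y$ is at most $Cy^{-2}$. Splitting the convolution at $|y|=|\theta|/2$ shows that it is at most $C(1+|\theta|)^{-2}$. Also $\rho_V^\dagger=\rho^\dagger|\nu^\dagger|^2$ and $|\rho_{XV}^\dagger|=\rho^\dagger|\nu^\dagger|$. Parseval's identity and the Cauchy–Schwarz inequality give

$$\lambda E\Big\{\int(R-\rho)\,d\nu\Big\}^2\le C\int(1+|\theta|)^{-\alpha-2}|\nu^\dagger(\theta)|^2\,d\theta.\tag{4.10}$$

By (4.10), $Z_\lambda(0)$ and $Z'_\lambda(0)$ are bounded in mean square. For $Z_\lambda'(t)-Z_\lambda'(t')$, the corresponding measure satisfies $|\nu^\dagger(\theta)|^2\le C|\theta|^{2+b}|t-t'|^b$. Hence

$$E\{Z'_\lambda(t)-Z'_\lambda(t')\}^2\le C|t-t'|^b.$$

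Since $b>1$, Kolmogorov's criterion gives tightness of $Z_\lambda$ in $C^1[0,T]$.

By (4.10) and dominated convergence, $Z_\lambda(t)-\lambda^{1/2}\{R(t)-\rho(t)\}\to0$ in mean square. Integrals of $X(x)X(x+t)$ over successive unit intervals form a stationary, finitely dependent sequence with all moments finite. The central limit theorem for such sequences [Hoeffding and Robbins (1948)] and the Cramér–Wold device identify the limit as $Z$.

*Step (ii): The first zero.* By (4.8), uniformly in $\theta$,

$$\hat\rho^\dagger(\theta)=K^\dagger(h\theta)\rho^\dagger(\theta)+2\lambda^{-1/2}\int_0^TZ_\lambda(t)\cos(\theta t)\,dt+o_p(\Theta^{-\alpha}).\tag{4.11}$$

Integration by parts gives

$$\theta\int_0^TZ_\lambda(t)\cos(\theta t)\,dt=Z_\lambda(T)\sin(\theta T)-\int_0^TZ'_\lambda(t)\sin(\theta t)\,dt.$$

Fix $0<\delta<1$. On $0\le\theta\le\Theta/\delta$, the first and last terms in (4.11) add up to $\{1+o_p(1)\}\rho^\dagger(\theta)$. The modulus of the middle term, divided by $\rho^\dagger(\theta)$, is at most $C\{(1+\theta)/\Theta\}^{\alpha-1}\|Z_\lambda\|_{C^1}$. Hence

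$$\lim_{\delta\to0}\limsup_{\lambda\to\infty}P(\hat\theta\le\delta\Theta)=0.$$

The Riemann–Lebesgue lemma holds uniformly on compact subsets of $C[0,T]$. So by tightness, uniformly for $\theta=y\Theta$ with $\delta\le y\le1/\delta$,

$$\lambda^{1/2}\theta\,\hat\rho^\dagger(\theta)=Ay^{1-\alpha}+2Z_\lambda(T)\sin(y\Theta T)+o_p(1).$$

The lower envelope $Ay^{1-\alpha}-2|Z_\lambda(T)|$ is strictly decreasing, and vanishes at

$$y_\lambda=\{A/(2|Z_\lambda(T)|)\}^{1/(\alpha-1)}.$$

Both $y_\lambda$ and $1/y_\lambda$ are $O_p(1)$, since $Z(T)\ne0$ almost surely. The sine takes both values $\pm1$ in every $y$-interval of length $2\pi/(\Theta T)$, and this length tends to zero. Letting $\lambda\to\infty$ and then $\delta\to0$, we obtain

$$\hat\theta/\Theta=y_\lambda+o_p(1).\tag{4.12}$$

*Step (iii): Inversion.* For $z\in C^1[0,T]$, let $\mathcal S_\vartheta z$ be the partial Fourier integral, over $[-\vartheta,\vartheta]$, of the function $z(|t|)1(|t|\le T)$. That function has total variation at most $C\|z\|_{C^1}$. By the Dirichlet–Jordan theorem, $\|\mathcal S_\vartheta z\|_\infty\le C\|z\|_{C^1}$, and $\mathcal S_\vartheta z(t)\to z(t)$ as $\vartheta\to\infty$ for $0\le t<T$. Because of the uniform bound, this convergence is uniform over $z$ in compact subsets of $C^1[0,T]$.

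Integrate (4.11) against $\pi^{-1}\cos(\theta t)$ over $(0,\hat\theta)$. The remainder contributes $o_p(\Theta^{1-\alpha})=o_p(\lambda^{-1/2})$. Also

$$\int|K^\dagger(h\theta)-1|\rho^\dagger(\theta)\,d\theta\le Ch^b=o(\lambda^{-1/2}).$$

Therefore, uniformly in $t$,

$$\lambda^{1/2}\{\tilde\rho(t)-\rho(t)\}=\mathcal S_{\hat\theta}Z_\lambda(t)-\frac A\pi\int_{\hat\theta/\Theta}^\infty y^{-\alpha}\cos(y\Theta t)\,dy+o_p(1).$$

Both terms on the right are $O_p(1)$ uniformly in $t$, which proves the uniform rate.

For fixed $0\le t<T$, the first term is $Z_\lambda(t)+o_p(1)$. If $t>0$, integration by parts shows that the second is $O_p(\Theta^{-1})$. If $t=0$, then by (4.12) the quantity subtracted is

$$\frac{Ay_\lambda^{1-\alpha}}{\pi(\alpha-1)}+o_p(1)=\frac{2|Z_\lambda(T)|}{\pi(\alpha-1)}+o_p(1).$$

The joint limits now follow from Step (i). $\square$
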